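\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem (VIP)}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\title{Sharp Growth Exponents for the Sequential Constraint Method with Unbounded Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential constraint method for a strongly monotone variational inequality over the common fixed points of firmly nonexpansive operators, allowing the operators to be used in any order and with repetitions. We prove strong convergence when the time needed to visit all constraints is unbounded, with no regularity assumption on the operators or their fixed point sets. For the step sizes $1/n$, the $n$th iteration may use any string of length $O(n)$ that contains every operator. With one operator per iteration, a constraint may be ignored for $O(\sqrt n)$ iterations. We show that both exponents are optimal, already for three operators. For two operators the strings may be arbitrarily long.

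\medskip
\noindent\textbf{Key words:} Control sequence; Firmly nonexpansive; Fixed point; Hybrid steepest descent method; Variational inequality.
\end{abstract}

\section{Introduction}

Let $T_1,\dots,T_m$ be firmly nonexpansive operators on a real Hilbert space $\Hi$. The \emph{common fixed point problem} asks for a point of
\[
C:=\bigcap_{i=1}^m\fix T_i .
\]
When $C$ has many points, one of them can be singled out by a strongly monotone and Lipschitz continuous operator $F$, through the \emph{variational inequality problem}: find $x^*\in C$ with
\begin{equation}\label{vip}
\ip{F(x^*)}{x-x^*}\ge0\qquad\forall x\in C .
\end{equation}

Methods for (\ref{vip}) that use only the values of $F$ and of the $T_i$ go back to Halpern \cite{H67} and Bauschke \cite{B96} for $F=\Id-u$, and to Yamada's \emph{hybrid steepest descent method} \cite{Y01} for general $F$. In the \emph{sequential constraint method} of Prangprakhon, Nimana and Petrot \cite{PNP20}, an iteration consists of a step along $-F$ of size $\mu\beta_n$, one pass through $T_1,\dots,T_m$, and a relaxation. Their main theorem gives strong convergence when $\beta_n\to0$, $\sum\beta_n=\infty$, the relaxation parameters stay away from $0$ and $1$, and the errors are summable. An extrapolated variant is studied in \cite{PN20}.

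Other orders of the operators have been treated in two ways. The first imposes an abstract demi-closedness condition on the sequence of operators that is applied; see Hirstoaga \cite{H06}, Aoyama and Kohsaka \cite{AK14} and Cegielski \cite{C15}. The second requires every constraint to be visited within a fixed number of steps; see Cegielski and Zalas \cite{CZ13}, Gibali, Reich and Zalas \cite{GRZ17} and Cegielski, Reich and Zalas \cite[Sect.~6.2]{CRZ18}, where bounded regularity of the operators and of their fixed point sets is also used. Unbounded gaps between visits have mainly been studied in the absence of $F$: for quasi-cyclic orders by Tseng \cite{T92} and Aleyner and Reich \cite{AR09}, and for unrestricted orders in \cite{AA65,B82,DR92,BK22}.

Here we determine, up to a subpolynomial factor, how fast the gaps may grow in problem (\ref{vip}). Divide the run into cycles, in each of which every operator is used. Let $L_k$ be the number of operator evaluations in the $k$th cycle and $B_k$ the sum of its step sizes. Theorem \ref{main} gives strong convergence if $B_kL_k\to0$, and also under the borderline condition
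\[
B_kL_k=O(1)
\]
if $B_k$ is comparable to a nonincreasing null sequence. The theorem of \cite{PNP20} is contained in the case $L_k=m$, $B_k=\beta_k$. At the borderline, the usual estimate no longer shows that the points of one cycle are close to each other, and we work with weak limits of whole cycles instead. Theorem \ref{sharp} provides three firmly nonexpansive operators for which the method fails, from every starting point, although the borderline is exceeded only by a subpolynomial factor.

Sect.~2 recalls the tools and Sect.~3 fixes the problem. Sect.~4 contains the algorithm, both theorems, and the convergence proof. The three operators are constructed in Sect.~5.

\section{Preliminaries}

We write $\to$ for strong and $\wto$ for weak convergence, and $t^+:=\max\{t,0\}$. An operator $T:\Hi\to\Hi$ is \emph{firmly nonexpansive} (FNE) if $\ip{Tx-Ty}{x-y}\ge\|Tx-Ty\|^2$ for all $x,y$. An operator $F$ is \emph{$\eta$-strongly monotone} if $\ip{F(x)-F(y)}{x-y}\ge\eta\|x-y\|^2$ for all $x,y$.

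\begin{proposition}[\cite{Y01}]\label{yamada}
Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, and let $0<\mu<2\eta/\kappa^2$. There is $\tau\in(0,1]$ such that $\Id-\mu\beta F$ is $(1-\tau\beta)$-Lipschitz continuous for every $\beta\in(0,1]$.
\end{proposition}

The next two facts are in \cite[Chapters 4, 20, 21 and 23]{BC17}.

\begin{fact}\label{fne}
An FNE operator $T$ is nonexpansive, $\fix T$ is closed and convex, and the following hold.
\begin{itemize}
\item[(i)] $\|Tx-c\|^2\le\|x-c\|^2-\|Tx-x\|^2$ for $x\in\Hi$ and $c\in\fix T$.
\item[(ii)] (DC principle) If $y_k\wto w$ and $Ty_k-y_k\to0$, then $w\in\fix T$.
\end{itemize}
\end{fact}

\begin{fact}\label{minty}
Every monotone subset of $\Hi\times\Hi$ is contained in the graph of a maximally monotone operator $A$. The resolvent $(\Id+A)^{-1}$ is an FNE operator defined on all of $\Hi$, and its fixed points are the zeros of $A$.
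\end{fact}

\begin{proposition}[\cite{X02}]\label{xu}
Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n+\gamma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\delta_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $a_n\to0$.
\end{proposition}

\section{Problem Statement}

The assumptions on the data are those of \cite{PNP20}.

\begin{problem}
Let $T_1,\dots,T_m:\Hi\to\Hi$ be FNE, put $C_i:=\fix T_i$, and suppose that $C=\bigcap_iC_i\ne\emptyset$. Let $F:\Hi\to\Hi$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, with $\kappa\ge\eta>0$. Find $x^*\in C$ satisfying (\ref{vip}).
\end{problem}

The problem has exactly one solution, namely the fixed point of the contraction $P_C(\Id-\mu F)$, where $P_C$ is the metric projection and $0<\mu<2\eta/\kappa^2$.

A \emph{control} assigns to each $n\ge1$ a string $(i_n(1),\dots,i_n(\ell_n))$ of indices from $\{1,\dots,m\}$, with $\ell_n\ge1$ and with repetitions allowed. A string is \emph{complete} if it contains every index. A \emph{division into cycles} is a sequence $1=n_1<n_2<\cdots$ such that, for each $k$, every index occurs in at least one of the strings numbered by
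\[
R_k:=\{n_k,\dots,n_{k+1}-1\}.
\]
Such a division exists whenever every index is used infinitely often. If all strings are complete, one can take $R_k=\{k\}$.

\section{Algorithm and its Convergence Analysis}

\begin{algorithm}[Sequential constraint method with a general control]\label{alg}
Choose a control, $\mu>0$, sequences $\{\beta_n\},\{\lambda_n\}\subset(0,1]$, and $x^1\in\Hi$. For $n\ge1$ compute
\begin{align*}
\varphi_0^n&:=x^n-\mu\beta_nF(x^n),\\
\varphi_j^n&:=T_{i_n(j)}\varphi_{j-1}^n+e_j^n,\qquad j=1,\dots,\ell_n,\\
x^{n+1}&:=(1-\lambda_n)\varphi_0^n+\lambda_n\varphi_{\ell_n}^n,
\end{align*}
where the vectors $e_j^n\in\Hi$ are errors.
\end{algorithm}

Given a division into cycles, put
\[
B_k:=\sum_{n\in R_k}\beta_n,\qquad L_k:=\sum_{n\in R_k}\ell_n .
\]

\begin{theorem}\label{main}
Let $\mu\in(0,2\eta/\kappa^2)$, $\sum\beta_n=\infty$, and $\{\lambda_n\}\subset[\varepsilon,1]$ for some $\varepsilon>0$. Suppose that $\sum_{j=1}^{\ell_n}\|e_j^n\|\le\gamma_n+o(\beta_n)$, where $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Suppose also that the control has a division into cycles with $B_k\to0$, and that one of the following holds:
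\begin{itemize}
\item[(a)] $B_kL_k\to0$;
\item[(b)] $\sup_kB_kL_k<\infty$, and $b_k\le B_k\le Kb_k$ for some nonincreasing sequence $\{b_k\}$ and some constant $K$;
\item[(c)] $m\le2$.
\end{itemize}
Then the sequence $\{x^n\}$ of Algorithm \ref{alg} converges strongly to the solution of Problem (VIP).
\end{theorem}

\begin{corollary}\label{power}
Let $\beta_n=\beta n^{-\alpha}$ with $\alpha,\beta\in(0,1]$, and let $\mu$, $\lambda_n$ and the errors be as in Theorem \ref{main}. Then $x^n\to x^*$ in each of the following cases:
\begin{itemize}
\item[(i)] all strings are complete and $\ell_n=O(n^\alpha)$;
\item[(ii)] $\ell_n=1$ for all $n$, and there is $K>0$ such that, for every $n$, every index is used in the $\lceil Kn^{\alpha/2}\rceil$ iterations starting with the $n$th.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(b). In (i) take $R_k=\{k\}$. In (ii) take $n_{k+1}=n_k+\lceil Kn_k^{\alpha/2}\rceil$. Then $L_k$ is comparable to $n_k^{\alpha/2}$ and $B_k$ is comparable to $n_k^{-\alpha/2}$.
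\end{proof}

The second theorem shows that the exponents $\alpha$ and $\alpha/2$ cannot be increased, and that condition (c) cannot be replaced by $m\le3$.

\begin{theorem}\label{sharp}
On a separable infinite-dimensional Hilbert space there are FNE operators $T_1,T_2,T_3$ with a common fixed point, a vector $u$ and a constant $K$ such that the following hold for $F=\Id-u$, every $\mu\in(0,2)$ and zero errors.
\begin{itemize}
\item[(i)] Let $\{\beta_n\}\subset(0,1]$ be nonincreasing, with $\beta_n\to0$ and $\limsup n\beta_n>0$. There is a control with complete strings and
\[
\beta_n\ell_n\le\exp\big(K(1+|\log\beta_n|)^{6/7}\big)=\beta_n^{-o(1)}
\]
for which $\{x^n\}$ does not converge to $x^*$, even weakly, for any choice of $x^1$ and $\{\lambda_n\}$.
\item[(ii)] Let $\beta_n=\beta n^{-\alpha}$ with $\alpha,\beta\in(0,1]$, and let $\lambda_n=1$. There is a control with $\ell_n=1$ that uses every index within $n^{\alpha/2+o(1)}$ iterations after the $n$th, and for which $\{x^n\}$ does not converge to $x^*$, even weakly, for any $x^1$.
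\end{itemize}
\end{theorem}

\begin{remark}
Take every string equal to $(1,\dots,m)$ and $R_k=\{k\}$. Then $B_kL_k=m\beta_k$, so Theorem \ref{main}(a) contains the main theorem of \cite{PNP20}. It also admits $\lambda_n=1$ and nonsummable errors, but these two extensions are routine. The new content is the freedom in the control.
\end{remark}

\subsection{Preliminary Convergence Results}

Throughout this subsection the hypotheses of Theorem \ref{main} are in force.

\begin{lemma}\label{reduce}
It suffices to prove Theorem \ref{main} when all errors vanish and $x^*=0$. In that case the points $x^n$ and $\varphi_j^n$ form a bounded set.
\end{lemma}

\begin{proof}
Let $\{\tilde x^n\}$ be generated from $x^1$ with the same parameters and control, but without errors. Proposition \ref{yamada} and nonexpansivity give
\[
\|x^{n+1}-\tilde x^{n+1}\|\le(1-\tau\beta_n)\|x^n-\tilde x^n\|+\sum_{j}\|e_j^n\|,
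\]
so $x^n-\tilde x^n\to0$ by Proposition \ref{xu}. A translation moves $x^*$ to $0$. Then, without errors, the norms of $x^{n+1}$ and of all $\varphi_j^n$ are at most
\[
\|\varphi_0^n\|\le(1-\tau\beta_n)\|x^n\|+\mu\beta_n\|F(0)\|\le\max\{\|x^n\|,\mu\|F(0)\|/\tau\},
\]
and induction finishes the proof.
\end{proof}

Until the end of the proof of Theorem \ref{main} we assume these two normalizations. Put $u:=-F(0)$, so that
\begin{equation}\label{polar}
\ip uc\le0\qquad\forall c\in C.
\end{equation}
Let $r>0$ bound the norms of all $x^n$ and $\varphi_j^n$. Let $\B$ be the closed ball of radius $r$ about $0$ in the closed linear span of these points. This span is separable, so $\B$ is compact and metrizable in the weak topology. For $c\in C\cap\B$ define
\[
d_n(c):=\|\varphi_0^n-c\|^2-\|x^{n+1}-c\|^2,\qquad D_k(c):=\sum_{n\in R_k}d_n(c),
\]
and put
\[
D_k:=D_k(0),\qquad g_k:=\max_{n\in R_k}\ip u{x^n}^+,\qquad G:=\mu\sup_n\|F(x^n)\|.
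\]

We view the run as a polygon with the successive vertices
\[
\dots,\ x^n,\ \varphi_0^n,\ \varphi_1^n,\ \dots,\ \varphi_{\ell_n}^n,\ x^{n+1},\ \dots
\]
We call $[x^n,\varphi_0^n]$ a \emph{descent side}, $[\varphi_{j-1}^n,\varphi_j^n]$ a \emph{$T_i$-side} if $i=i_n(j)$, and $[\varphi_{\ell_n}^n,x^{n+1}]$ a \emph{relaxation side}. Let $\Pi_k$ be the part of the polygon from $x^{n_k}$ to $x^{n_{k+1}}$. The length estimate in the next lemma is the Cauchy--Schwarz estimate familiar from quasi-cyclic orders \cite{T92}.

\begin{lemma}\label{polygon}
We have $D_k(c)\ge0$ for $c\in C\cap\B$, and the following hold.
\begin{itemize}
\item[(i)] The length of $\Pi_k$ is at most $GB_k+\sqrt{2L_kD_k/\varepsilon}$. Each of its sides has length at most $GB_k+\sqrt{D_k/\varepsilon}$.
\item[(ii)] For $c\in C\cap\B$, the values of $\|\cdot-c\|^2$ at two vertices of $\Pi_k$ differ by at most $4rGB_k+2D_k(c)/\varepsilon$.
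\item[(iii)] Let the vertex $y$ precede the vertex $y'$. Suppose that $c\in\Hi$ belongs to $C_i$ whenever a $T_i$-side lies between them. Then $\|y'-c\|-\|y-c\|$ is at most the total length of the descent sides between them, plus the length of the first relaxation side between them, if there is one.
\end{itemize}
\end{lemma}

\begin{proof}
For $c\in C\cap\B$ put $A_n:=\|\varphi_0^n-c\|^2-\|\varphi_{\ell_n}^n-c\|^2$. By Fact \ref{fne}(i), $\|\varphi_j^n-c\|$ is nonincreasing in $j$, and $A_n\ge\sum_j\|\varphi_j^n-\varphi_{j-1}^n\|^2$. Expanding the square of the convex combination $x^{n+1}-c$ gives
\begin{equation}\label{loss}
d_n(c)=\lambda_nA_n+\lambda_n(1-\lambda_n)\|\varphi_{\ell_n}^n-\varphi_0^n\|^2
\ge\varepsilon A_n+\varepsilon\|x^{n+1}-\varphi_{\ell_n}^n\|^2\ge0 .
\end{equation}

(i) The descent sides of $\Pi_k$ have total length at most $GB_k$. There are at most $2L_k$ other sides, and by (\ref{loss}) the squares of their lengths add up to at most $D_k/\varepsilon$.

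(ii) In iteration $n$, the function $\|\cdot-c\|^2$ changes by at most $4rG\beta_n$ over the descent side. It decreases monotonically, by $A_n$ in total, over the $T_i$-sides. It changes by $A_n-d_n(c)$ over the relaxation side. Both $A_n$ and $d_n(c)$ lie in $[0,d_n(c)/\varepsilon]$, and we sum over $n\in R_k$.

(iii) The $T_i$-sides in question do not increase the distance to $c$. For the descent sides and the first relaxation side we use the triangle inequality. Any later relaxation side ends an iteration $n$ that lies entirely between $y$ and $y'$, and for it convexity gives $\|x^{n+1}-c\|\le\|\varphi_0^n-c\|$.
\end{proof}

The next lemma replaces the usual argument that all points of a cycle have the same weak limit. Comparisons of this kind between the norms of weak cluster points appear, for products of projections, in the work of Borodin and Kopeck\'a \cite{BK22}.

\begin{lemma}\label{curve}
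Suppose that, along a subsequence of the indices $k$, the lengths of $\Pi_k$ are bounded, $D_k\to0$, $x^{n_k}\wto w$, $x^{n_{k+1}}\wto w'$ and $g_k\to g$. Then $\|w'\|\ge\|w\|$. If equality holds, then $g=0$.
\end{lemma}

\begin{proof}
All limits are taken along the subsequence. Let $S>0$ bound the lengths. Parametrize $\Pi_k$ by arc length and continue it by its last point. This gives $1$-Lipschitz curves $z_k:[0,S]\to\B$. By a diagonal argument we may assume that $z_k(t)\wto z(t)$ for every $t$. The curve $z$ is $1$-Lipschitz, $z(0)=w$, $z(S)=w'$, and $z_k(t_k)\wto z(t)$ whenever $t_k\to t$.

By Lemma \ref{polygon}(i), the length of the longest side of $\Pi_k$ tends to zero. The DC principle therefore yields:
\begin{itemize}
\item[$(*)$] if, along a further subsequence, $\Pi_k$ has a $T_i$-side ending at the parameter $t_k$, and $t_k\to t$, then $z(t)\in C_i$.
\end{itemize}

Fix $t_0\in[0,S)$, and put $c:=z(t_0)$ and $I:=\{i:c\in C_i\}$. The sets $C_i$ are closed and $z$ is continuous. Hence there is $t_1\in(t_0,S]$ such that $z(t)\notin C_i$ for all $i\notin I$ and $t\in[t_0,t_1]$. By $(*)$, for large $k$ no $T_i$-side with $i\notin I$ ends at a parameter in $[t_0,t_1]$.

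Let $y_k(t)$ be the last vertex of $\Pi_k$ whose parameter is at most $t$. Then $y_k(t)\wto z(t)$. For $t\in[t_0,t_1]$, parts (iii) and (ii) of Lemma \ref{polygon} give, respectively,
\[
\|y_k(t)-c\|\le\|y_k(t_0)-c\|+o(1),\qquad \|y_k(t)\|^2-\|y_k(t_0)\|^2\to0 .
\]
Square the first relation, use the second, and pass to the limit. We obtain $\ip{z(t)-c}{c}\ge0$, that is,
\begin{equation}\label{growth}
\|z(t)\|^2\ge\|z(t_0)\|^2+\|z(t)-z(t_0)\|^2\qquad(t_0\le t\le t_1).
\end{equation}

Thus the continuous function $\|z(\cdot)\|$ is at least $\|z(t_0)\|$ on a right neighborhood of each $t_0<S$. Such a function is nondecreasing, so $\|w'\|\ge\|w\|$. If equality holds, then $\|z(\cdot)\|$ is constant. By (\ref{growth}), $z$ is then constant on a right neighborhood of each $t_0<S$, and continuity gives $z\equiv w$. Every $\Pi_k$ has a $T_i$-side for every $i$, so $w\in C$ by $(*)$. Finally, $g_k=\ip u{z_k(t_k)}^+$ for suitable $t_k$, whence $g=\ip uw^+=0$ by (\ref{polar}).
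\end{proof}

Since $B_k\to0$ and $\sum B_k=\infty$, the sufficiently large integers can be split into consecutive finite intervals $J_1,J_2,\dots$ with
\[
1\le\sum_{k\in J_j}B_k\le2 .
\]
We have $d_n(c)\le\|x^n-c\|^2-\|x^{n+1}-c\|^2+4rG\beta_n$, so summation gives
\begin{equation}\label{budget}
\sum_{k\in J_j}D_k(c)\le K_0:=4r^2+8rG\qquad(c\in C\cap\B,\ j\ge1).
\end{equation}

\begin{lemma}\label{average}
Under each of the conditions (a), (b) and (c), $\sum_{k\in J_j}B_kg_k\to0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Note that $0\le g_k\le r\|u\|$. For $N\in\mathbb N$ let $\mathcal K_N:=\{k:D_k\le NB_k\}$. By (\ref{budget}),
\begin{equation}\label{markov}
\sum_{k\in J_j\setminus\mathcal K_N}B_k\le K_0/N .
\end{equation}
Along $\mathcal K_N$ we have $D_k\to0$, and the length of $\Pi_k$ is at most
\begin{equation}\label{length}
GB_k+\sqrt{2NB_kL_k/\varepsilon}.
\end{equation}

\textbf{Case (a).} The bound (\ref{length}) tends to zero. Hence $w=w'$ whenever Lemma \ref{curve} is applied to a subsequence of $\mathcal K_N$. By compactness, $g_k\to0$ along $\mathcal K_N$. With (\ref{markov}) we get $\limsup_j\sum_{k\in J_j}B_kg_k\le r\|u\|K_0/N$, and $N$ is arbitrary.

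\textbf{Case (b).} Now (\ref{length}) is only bounded. We use averaging in the manner of Krylov and Bogolyubov. Give $\B$ its weak topology and consider the compact metrizable space $X:=\B\times\B\times[0,r\|u\|]$, with points $(w,w',g)$. Put
\[
p_k:=(x^{n_k},x^{n_{k+1}},g_k),\qquad \pi_j:=\sum_{k\in J_j}b_k\delta_{p_k},
\]
where $\delta_p$ is the unit mass at $p$. The measures $\pi_j$ have mass at most $2$. Since $B_k\le Kb_k$, it suffices to prove that $\int g\,d\pi=0$ for every weak$^*$ cluster point $\pi$ of $\{\pi_j\}$.

Let $f$ be a weakly continuous function on $\B$. As $\{b_k\}$ is nonincreasing, summation by parts gives
\[
\Big|\sum_{k\in J_j}b_k\big(f(x^{n_{k+1}})-f(x^{n_k})\big)\Big|\le2\max|f|\,\max_{k\in J_j}b_k\to0 .
\]
So the first two marginals of $\pi$ coincide. The norm is bounded and weakly lower semicontinuous on $\B$, hence Borel, and therefore
\begin{equation}\label{stationary}
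\int(\|w'\|-\|w\|)\,d\pi=0 .
\end{equation}

Let $\Gamma_N$ be the compact, possibly empty, set of cluster points of $\{p_k\}_{k\in\mathcal K_N}$. If $f:X\to[0,1]$ is continuous and its support is disjoint from $\Gamma_N$, then $f(p_k)=0$ for all large $k\in\mathcal K_N$. By (\ref{markov}), $\int f\,d\pi\le K_0/N$. Thus $\pi(X\setminus\Gamma_N)\le K_0/N$, and $\pi$ is concentrated on $\bigcup_N\Gamma_N$.

Lemma \ref{curve} applies to every point of this union. Hence $\|w'\|\ge\|w\|$ almost everywhere. By (\ref{stationary}) equality holds almost everywhere, and the same lemma gives $g=0$ almost everywhere.

\textbf{Case (c).} If $m=1$, put $T_2:=\Id$ and append the index $2$ to every string. So let $m=2$, and suppose that the assertion fails. Since $B_k\to0$, there is $\delta>0$ such that the number of $k\in J_j$ with $g_k>\delta$ is unbounded in $j$.

Choose a norm-dense sequence $\{c_l\}_{l\ge1}$ in $C\cap\B$ with $c_1=0$, and put $\tilde D_k:=\sum_l2^{-l}D_k(c_l)$. By (\ref{budget}), $\sum_{k\in J_j}(\tilde D_k+\tilde D_{k+1})\le3K_0$. Hence there is a subsequence along which $g_k>\delta$ and $\tilde D_k+\tilde D_{k+1}\to0$. By Lemma \ref{polygon}, along it the sides of $\Pi_k$ and $\Pi_{k+1}$ become uniformly short, and the oscillation of $\|\cdot-c_l\|^2$ over their vertices tends to zero for each $l$. By density, the latter holds for every $c\in C\cap\B$.

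Pick $n\in R_k$ such that $y_k:=x^n$ satisfies $\ip u{y_k}>\delta$. After passing to a subsequence and renaming the operators, we may assume that the $n$th string starts with $1$. Let $y_k'$ be the initial point of the first $T_2$-side after $y_k$. This side belongs to $\Pi_k$ or $\Pi_{k+1}$. We may assume that $y_k\wto w$ and $y_k'\wto w'$. Each of $y_k,y_k'$ is at most three sides away from the initial point of a $T_1$-side of these two polygons. The DC principle gives $w\in C_1$ and $w'\in C_1\cap C_2=C$.

We have $\|y_k'\|^2-\|y_k\|^2\to0$. No $T_2$-side lies between $y_k$ and $y_k'$, so Lemma \ref{polygon}(iii) with $c=w$ gives $\ip{w'-w}{w}\ge0$. The vanishing oscillation of $\|\cdot-w'\|^2$ gives $\ip{w'-w}{w'}=0$. Subtracting, we find $w=w'\in C$. But $\ip uw\ge\delta$, contrary to (\ref{polar}).
\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of Theorem \ref{main}]
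Strong monotonicity gives $\ip{F(x^n)}{x^n}\ge\eta\|x^n\|^2-\ip u{x^n}$. Hence
\begin{equation}\label{basic}
\|x^{n+1}\|^2\le\|\varphi_0^n\|^2\le(1-2\mu\eta\beta_n)\|x^n\|^2+2\mu\beta_n\ip u{x^n}+G^2\beta_n^2 .
\end{equation}
Let $\xi_j$ be the sum of $2\mu\beta_n\ip u{x^n}^++G^2\beta_n^2$ over $n\in\bigcup_{k\in J_j}R_k$, and let $a_j$ be the value of $\|x^n\|^2$ at the first such $n$. By Lemma \ref{average} and $\beta_n\to0$, we have $\xi_j\to0$. Iterating (\ref{basic}), with $1-t\le\exp(-t)$, we obtain
\[
a_{j+1}\le\exp(-2\mu\eta)\,a_j+\xi_j,
\]
so $a_j\to0$. Moreover, $\|x^n\|^2\le a_j+\xi_j$ for all $n\in\bigcup_{k\in J_j}R_k$. Therefore $x^n\to0=x^*$.
\end{proof}

\begin{remark}\label{remarks}
\begin{itemize}
\item[(i)] Nonexpansivity was used only to remove the errors. With zero errors, Theorem \ref{main} holds for all operators having properties (i) and (ii) of Fact \ref{fne}, that is, for cutters satisfying the DC principle.
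\item[(ii)] With zero errors, boundedness and (\ref{basic}) hold for every control and all $\lambda_n\in(0,1]$. If $\beta_n\to0$ and $\sum\beta_n=\infty$, Proposition \ref{xu} thus shows that $x^n\wto x^*$ implies $x^n\to x^*$.
\item[(iii)] A condition that couples the control with the step sizes is unavoidable. The strings given by Theorem \ref{sharp}(i) for $\beta_n=n^{-1/2}$ have length at most $n^{1/2+o(1)}$. With these same strings, the method converges for $\beta_n=1/n$. So Theorem \ref{main} cannot follow from a condition on the sequence of operators that guarantees convergence for all step sizes with $\beta_n\to0$ and $\sum\beta_n=\infty$.
\item[(iv)] Let $\omega_n\to\infty$, however slowly. If $\beta_n\ge1/n$ decreases to zero slowly enough, the strings of Theorem \ref{sharp}(i) satisfy $\beta_n\ell_n\le\ell_n\le\omega_n$ for large $n$. Hence, in Theorem \ref{main}(b), the bound $B_kL_k=O(1)$ cannot be replaced by $B_kL_k=O(\omega_k)$.
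\end{itemize}
\end{remark}

\section{Sharpness of the Growth Conditions}

We now prove Theorem \ref{sharp}. The auxiliary notation and the normalization $x^*=0$ of Subsect.~4.1 are no longer in force. The proof rests on a family of almost periodic orbits, recorded in the following proposition.

\begin{proposition}\label{orbits}
On a separable infinite-dimensional Hilbert space there are FNE operators $T_1,T_2,T_3$ fixing $0$, a vector $u\notin\fix T_3$, mutually orthogonal closed subspaces $Z_1,Z_2,\dots$, an integer $\Omega\ge2$ and a constant $K_1>0$ with the following property. Put $M_s:=\Omega^{s^7}$. For each $s\ge1$ there are a complete string $(j_1,\dots,j_{\mathcal L_s})$ and unit vectors $z_0,\dots,z_{\mathcal L_s}=z_0$ such that
\begin{itemize}
\item[(i)] $\mathcal L_s\le M_s\exp(K_1s^6)$;
\item[(ii)] $\|T_{j_l}z_{l-1}-z_l\|\le3/M_s^2$ for $l=1,\dots,\mathcal L_s$;
\item[(iii)] $z_0\in u+Z_s$, and $z_l\in u+Z_s$ for all but at most $\mathcal L_s/s$ of the indices $l<\mathcal L_s$.
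\end{itemize}
\end{proposition}

The operators will be resolvents of monotone vector fields that are prescribed along closed curves on the unit sphere. The idea of turning slowly through successive orthogonal directions comes from the counterexamples of Genel and Lindenstrauss \cite{GL75}, Hundal \cite{H04}, and Kopeck\'a and Paszkiewicz \cite{KP17}. Prescribing an orbit and then extending the operator is also the method of \cite{GL75}, and recently of \cite{BT26}. In addition, we need the curves to close up, their base points to converge weakly to an infeasible point, and their lengths to be controlled.

\subsection{Construction of the Operators}

\paragraph{Quarters and stages.}
Take an orthonormal family $a_1,a_1',a_2,a_2',\dots$ and put
\[
\theta_s:=\frac{\pi}{8s^2},\qquad r_{s+1}:=r_s(1+\theta_s^2)^{8s^2},\qquad u:=r_1a_1 .
\]
Since $\sum s^2\theta_s^2<\infty$, we can choose $r_1>0$ so that $r_s\le1/4$ for all $s$.

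There are two \emph{quarters} of \emph{level} $s$. The quarter $Q_s$ leads from $a_s$ to $a_{s+1}$, and $Q_s'$ leads from $a_s$ to $a_s'$. Fix one of them, call its final vector $a$, and write $\theta=\theta_s$ and $v(\psi):=\cos\psi\,a_s+\sin\psi\,a$. The quarter consists of $4s^2$ \emph{stages}. For $0\le j<4s^2$, its $j$th stage is given by the points
\[
b:=r_s(1+\theta^2)^{2j}v(j\theta),\quad
b^\circ:=r_s(1+\theta^2)^{2j+1}v((j+1)\theta),\quad
b^+:=(1+\theta^2)b^\circ .
\]
The point $b^+$ of one stage is the point $b$ of the next. The quarter starts at $r_sa_s$ and ends at $r_{s+1}a$.

Number all stages by $q=1,2,\dots$, in the order $Q_1,Q_1',Q_2,Q_2',\dots$. A stage $q$ of level $s$ satisfies $s\le q\le8s^3$. Put
\[
d_q:=b_q^\circ-b_q,\quad d_q':=b_q^+-b_q^\circ,\quad
\Delta_q:=\operatorname{conv}\{b_q,b_q^\circ,b_q^+\},\quad \gamma_q:=\frac{r_1^2}{32q^4}\le\frac{r_1^2\theta_s^2}{4}.
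\]
The vectors $u$, $d_q'$ and all points of the $\Delta_q$ have nonnegative coordinates. Since $\theta\le1/2$, for $0\le\psi\le\pi/2$ we have
\[
\ip{b^\circ-b}{v(j\theta+\psi)}
=\|b\|\Big[\big((1+\theta^2)\cos\theta-1\big)\cos\psi+(1+\theta^2)\sin\theta\sin\psi\Big]\ge\frac{r_1\theta^2}{4}.
\]
Also, the inner product of $b^+-b^\circ=\theta^2b^\circ$ with each of $b,b^\circ,b^+$ is at least $r_1^2\theta^2\cos\theta$. Checking at the vertices of the triangles, we obtain
\begin{align}
\ip{d_q}{y}&\ge\gamma_q\quad\text{if $y\in\Delta_p$, $p\ge q$, and $p,q$ lie in the same quarter},\label{forward}\\
\ip{d_q'}{y}&\ge\gamma_q\quad\text{if $y\in\Delta_q$}.\label{radial}
\end{align}
Call two stages \emph{linked} if the planes of their quarters are not orthogonal. For different quarters, this happens exactly for the pairs $\{Q_s,Q_s'\}$, $\{Q_s,Q_{s+1}\}$ and $\{Q_s,Q_{s+1}'\}$.

\paragraph{Offsets.}
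The vector $d_q$ may have a negative inner product with points of earlier stages. Small offsets will compensate for this. Put $\iota(s):=1$ for odd $s$, $\iota(s):=2$ for even $s$, and $\iota'(s):=3-\iota(s)$. For a stage $q$ of level $s$, put $\sigma_q:=(-1)^{s+1}$.

Choose unit vectors $g_q^1,g_q^2$ $(q\ge1)$ and $h_s$ $(s\ge1)$, orthogonal to all $a_j$ and $a_j'$, such that
\begin{align*}
\ip{g_q^2}{g_p^1}=-\ip{g_q^1}{g_p^2}&=\frac{\sigma_q}{4pq}&&\text{if $p<q$ are linked},\\
\ip{h_s}{g_q^{\iota'(s)}}&=\frac1{4q}&&\text{if $q$ belongs to $Q_s'$},
\end{align*}
and all other pairs of these vectors are orthogonal. Such vectors exist. Indeed, the squares of the off-diagonal entries of the prescribed Gram matrix add up to at most $\frac18\big((\pi^2/6)^2+\pi^2/6\big)<1$, so the matrix is positive definite.

For $q$ of level $s$ write $g_q^-:=g_q^{\iota(s)}$ and $g_q^+:=g_q^{\iota'(s)}$. Then $g_q^+-g_q^-=\sigma_q(g_q^2-g_q^1)$. For both $i=1$ and $i=2$ it follows that
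\begin{equation}\label{offset}
\ip{g_q^+-g_q^-}{g_p^i}=
\begin{cases}
1/(4pq)&\text{if $p<q$ are linked},\\
\pm1&\text{if $p=q$},\\
-\sigma_p\sigma_q/(4pq)&\text{if $p>q$ are linked},\\
0&\text{if $p,q$ are not linked}.
\end{cases}
\end{equation}
Put $\rho_q:=\Lambda^{-q^2}$ and $N_q:=\Lambda^{2q^2-q}$, where the integer $\Lambda\ge32$ is so large that
\begin{equation}\label{scales}
N_q\rho_q^2=\Lambda^{-q}\le\gamma_q\quad(q\ge1),\qquad
N_q\rho_q\rho_{q-1}=\Lambda^{q-1}\ge8q^2\quad(q\ge2).
\end{equation}

\paragraph{Loops.}
We next define pairwise disjoint directed cycle graphs, which we call \emph{loops}. Each edge has a color in $\{1,2,3\}$, and each vertex has a \emph{label}, which is a vector. Different vertices may have the same label.

To \emph{traverse} a stage $q$ of level $s$ means to append, successively for $l=0,\dots,N_q-1$ and $y=b_q+\frac l{N_q}(d_q+d_q')$, three edges with the following labels and colors:
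\begin{equation}\label{triple}
y\ \xrightarrow{\ \iota(s)\ }\ y+\rho_qg_q^-\ \xrightarrow{\ 3\ }\ y+\frac{d_q}{N_q}+\rho_qg_q^+\ \xrightarrow{\ \iota'(s)\ }\ y+\frac{d_q+d_q'}{N_q}.
\end{equation}
Apart from the offsets $\rho_qg_q^\pm$, these labels lie in $\Delta_q$. The edges of color $3$ in (\ref{triple}) are called \emph{middle edges}. To traverse a quarter means to traverse its stages in order.

Loop $s$ starts at a vertex with label $u$ and consists of four parts.
\begin{enumerate}
\item A \emph{waiting path}, with a positive even number $I_s$ of edges of colors $1,2,\dots,1,2$ and with all labels equal to $u$. The number $I_s$ is fixed below.
\item Traversals of $Q_1,\dots,Q_{s-1},Q_s'$. After each $Q_j$ we insert one edge of color $\iota(j)$ that does not change the label.
\item The \emph{closing edge}, of color $3$, from the vertex just reached, whose label is $r_{s+1}a_s'$, to a vertex $H_s$ with label $0$.
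\item Three edges of colors $\iota(s),3,1$ with all labels equal to $0$, followed by an edge of color $2$ back to the starting vertex.
\end{enumerate}
Consecutive edges have different colors. Hence distinct edges of the same color have no common vertex. All labels have norm at most $1/2$.

To each vertex $V$, with label $w_V$, attach a unit vector $f_V$. We take $f_{H_s}:=h_s$. The remaining $f_V$ are orthonormal, and orthogonal to all vectors chosen before. Let $\Hi$ be the Hilbert space spanned by all the vectors introduced so far. The \emph{position} of $V$ is the unit vector
\[
X_V:=w_V+\sqrt{1-\|w_V\|^2}\,f_V .
\]

\begin{lemma}\label{arc}
For each edge $E$, from $V$ to $V'$, there is a smooth curve $x_E$ on the unit sphere, defined on $[0,1]$ and joining $X_V$ to $X_{V'}$, such that
\begin{itemize}
\item[(i)] $\|\dot x_E\|\le3$, $\|\ddot x_E\|\le6$, and $\ip{x_E(t)}{x_E(t')}$ depends only on $t-t'$;
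\item[(ii)] $x_E(t)=(1-\chi(t))X_V+\chi(t)X_{V'}+f(t)$, where $0\le\chi\le1$, $\dot\chi\ge1/2$, and $f(t)$ is a nonnegative combination of $f_V$ and $f_{V'}$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $f_V,f_{V'}$ are orthonormal and orthogonal to $w_V,w_{V'}$. This is true also when one of the vertices is $H_s$. Put
\[
d:=X_{V'}-X_V,\qquad
\nu:=\frac{f_V}{\sqrt{1-\|w_V\|^2}}+\frac{f_{V'}}{\sqrt{1-\|w_{V'}\|^2}},\qquad
c:=\frac{X_V+X_{V'}}2-\frac{\nu}{\|\nu\|^2}.
\]
Since $\ip\nu{X_V}=\ip\nu{X_{V'}}=1$, the vectors $c,d,\nu$ are mutually orthogonal. Define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=\|d\|\|\nu\|/2$. From $\|d\|\le2$ and $\|\nu\|^2\le8/3$ we get $\vartheta<\pi/3$. With $\psi:=(2t-1)\vartheta$, let
\[
x_E(t):=c+\frac{\cos\psi}{\cos\vartheta}\,\frac{\nu}{\|\nu\|^2}+\frac{\sin\psi}{\sin\vartheta}\,\frac d2 .
\]
This is a circular arc from $X_V$ to $X_{V'}$ with angular speed $2\vartheta$, and its center $c$ is orthogonal to $d$ and $\nu$. So it lies on the unit sphere, its radius is at most $1$, and (i) follows. Statement (ii) holds with
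\[
\chi=\frac12+\frac{\sin\psi}{2\sin\vartheta},\qquad
f=\Big(\frac{\cos\psi}{\cos\vartheta}-1\Big)\frac\nu{\|\nu\|^2},
\]
because $\dot\chi=\vartheta\cos\psi/\sin\vartheta\ge\cos\vartheta\ge1/2$.
\end{proof}

Call an ordered pair of edges $(E,E')$ \emph{exceptional} if, for some $s$, $E$ is a middle edge of $Q_s'$, and $E'$ is either a middle edge of a traversal of $Q_s$ or the closing edge of loop $s$.

\begin{lemma}\label{signs}
Let $E\ne E'$ be edges of the same color, in the same loop or in different loops, and let $t,t'\in[0,1]$.
\begin{itemize}
\item[(i)] If $(E',E)$ is not exceptional, then $\ip{\dot x_E(t)}{x_{E'}(t')}\ge0$.
\item[(ii)] If $(E,E')$ is exceptional and $E$ belongs to stage $q$, then $\ip{\dot x_E(t)}{x_{E'}(t')}\ge\gamma_q/(2N_q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta_E$ be the final label of $E$ minus its initial label. Suppose first that neither edge contains a vertex $H_s$. The two edges have no common vertex, so Lemma \ref{arc}(ii) gives
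\[
\ip{\dot x_E(t)}{x_{E'}(t')}=\dot\chi(t)\ip{\delta_E}{w},
\]
where $w$ is a convex combination of the two labels of $E'$. It is therefore enough to estimate $\ip{\delta_E}w$ when $w$ is one of these labels.

\emph{Color $i\in\{1,2\}$.} Here $\delta_E$ is $0$, $u$, $\rho_qg_q^i$ or $d_q'/N_q-\rho_qg_q^i$. The label $w$ is either a nonnegative combination of the $a_j,a_j'$, or is $y+\rho_pg_p^i$ with $y\in\Delta_p$. The family $\{g_p^i\}_p$ is orthonormal. So a negative term occurs only for the last form of $\delta_E$, the second form of $w$, and $p=q$. In that case $\ip{\delta_E}w\ge\gamma_q/N_q-\rho_q^2\ge0$ by (\ref{radial}) and (\ref{scales}).

\emph{Color $3$.} If one of the edges has both labels equal to $0$, the inner product vanishes. Otherwise $E$ and $E'$ are middle edges, of stages $q$ and $p$, and
\[
\ip{\delta_E}w=\frac{\ip{d_q}y}{N_q}+\rho_q\rho_p\ip{g_q^+-g_q^-}{g_p^i}
\]
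for some $y\in\Delta_p$ and $i\in\{1,2\}$. We use (\ref{forward}), (\ref{offset}) and (\ref{scales}).
\begin{itemize}
\item If $p$ and $q$ are not linked, both terms vanish.
\item If $p<q$ are linked, the sum is at least $-1/N_q+\rho_q\rho_{q-1}/(4q^2)\ge1/N_q$. This proves (ii) when $E'$ is a middle edge, since the stages of $Q_s$ precede those of $Q_s'$.
\item If $p\ge q$ lie in the same quarter, the sum is at least $\gamma_q/N_q-\rho_q^2\ge0$.
\item If $q$ lies in $Q_s$ and $p$ lies in $Q_{s+1}$ or $Q_{s+1}'$, then $\ip{d_q}y=\ip{d_q}{a_{s+1}}\ip{a_{s+1}}y\ge0$. The second term is positive, because $\sigma_p\sigma_q=-1$.
\item In the only remaining case, $q$ lies in $Q_s$ and $p$ lies in $Q_s'$. Then $(E',E)$ is exceptional and nothing is claimed.
\end{itemize}

It remains to consider the two edges at $H_s$. The edge leaving $H_s$ has color $\iota(s)$ and both labels equal to $0$. Since $h_s$ is orthogonal to all $g_p^{\iota(s)}$, the curve of this edge is orthogonal to every other curve of that color.

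The curve of the closing edge of loop $s$ lies in the span of $a_s'$, $h_s$ and the vector $f_V$ of its initial vertex. This span is orthogonal to every other curve of color $3$, except those of the middle edges of $Q_s'$. So only (ii) is left to prove, with $E'$ the closing edge. By (\ref{forward}) and $N_q\rho_q\ge1$,
\[
\ip{\delta_E}{r_{s+1}a_s'}\ge\frac{\gamma_q}{N_q},\qquad
\ip{\delta_E}{h_s}=\frac{\rho_q}{4q}\ge\frac{\gamma_q}{N_q}.
\]
By Lemma \ref{arc}(ii), the coefficients of $r_{s+1}a_s'$ and $h_s$ in $x_{E'}(t')$ are nonnegative and add up to at least $1$. Hence
\[
\ip{\dot x_E(t)}{x_{E'}(t')}=\dot\chi(t)\ip{\delta_E}{x_{E'}(t')}\ge\frac{\gamma_q}{2N_q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{orbits}]
Stages of level at most $s$ satisfy $q\le8s^3$, and hence $N_q\le\Lambda^{128s^6}$. We can therefore fix an integer $\Omega\ge2$ such that, for every $s$, loop $s$ has at most $\Omega^{s^6}$ edges outside its waiting path, and
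\begin{equation}\label{omega}
6N_q/\gamma_q\le\Omega^{s^6}\le M_{s+1}/M_s\qquad\text{for all $q$ of level $s$}.
\end{equation}
Put $I_s:=2s\,\Omega^{s^6}M_{s+1}/M_s$. For an edge $E$ of loop $s$, let $M_E:=M_{s+1}$ if $E$ is the closing edge, and $M_E:=M_s$ otherwise. For $i=1,2,3$ define
\[
\mathcal G_i:=\{(0,0)\}\cup\big\{\big(x_E(t),-\dot x_E(t)/M_E\big):\ E\text{ has color }i,\ 0\le t\le1\big\}.
\]

We claim that $\mathcal G_i$ is monotone. Since $\ip{x_E(t)}{\dot x_E(t)}=0$, pairs involving $(0,0)$ satisfy the monotonicity inequality with equality. For the other pairs the inequality reads
\begin{equation}\label{mono}
\frac{\ip{\dot x_E(t)}{x_{E'}(t')}}{M_E}+\frac{\ip{\dot x_{E'}(t')}{x_E(t)}}{M_{E'}}\ge0 .
\end{equation}
If $E=E'$, the left side vanishes by Lemma \ref{arc}(i). If $E\ne E'$ and neither ordering is exceptional, both terms are nonnegative by Lemma \ref{signs}(i). Finally, let $(E,E')$ be exceptional, with $E$ in stage $q$ of $Q_s'$. The quarter $Q_s'$ is traversed only in loop $s$, and $Q_s$ only in later loops. Thus $M_E=M_s$ and $M_{E'}\ge M_{s+1}$. By Lemma \ref{signs}(ii) and (\ref{omega}), the left side of (\ref{mono}) is at least
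\[
\frac{\gamma_q}{2N_qM_s}-\frac3{M_{s+1}}\ge0 .
\]
This proves the claim.

Let $T_i$ be the resolvent of a maximally monotone extension of $\mathcal G_i$ (Fact \ref{minty}). It is FNE and fixes $0$. If $E$ has color $i$, then $T_i\big(x_E(t)-\dot x_E(t)/M_E\big)=x_E(t)$. Taylor's formula and nonexpansivity give
\begin{equation}\label{step}
\|T_i\,x_E(t-1/M_E)-x_E(t)\|\le3/M_E^2\qquad(1/M_E\le t\le1).
\end{equation}

If $u$ were a fixed point of $T_3$, monotonicity would give $\ip u{\dot x_E(t)}\ge0$ for every edge of color $3$. But for the last stage $q$ of $Q_1'$ we have $\ip u{d_q}=-\ip u{b_q}<0$, so this fails on its middle edges. Hence $u\notin\fix T_3$.

Now go once around loop $s$ from its starting vertex. For each edge $E$, write its color $M_E$ times and list the points $x_E(l/M_E)$, $l=0,\dots,M_E-1$. This defines the string and the points $z_l$, and (ii) follows from (\ref{step}). The waiting path contributes $2s\,\Omega^{s^6}M_{s+1}$ steps, and the rest of the loop contributes at most $\Omega^{s^6}M_{s+1}$. Since $(s+1)^7-s^7=O(s^6)$, we get (i). We also get (iii), with $Z_s$ the span of the vectors $f_V$ on the waiting path of loop $s$.
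\end{proof}

\subsection{Nonconvergence Proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take the operators and the vector $u$ of Proposition \ref{orbits}. The solution is $x^*=P_Cu$, and $\zeta:=\|u-x^*\|^2>0$. The projections of $u-x^*$ onto the orthogonal subspaces $Z_s$ tend to zero. Hence
\begin{equation}\label{positive}
\ip{u-x^*}{z-x^*}=\zeta+o(1)\quad\text{as $s\to\infty$, uniformly over unit vectors $z\in u+Z_s$.}
\end{equation}

In both parts of the theorem, the sets
\[
A_j:=\{n:2^{-j}<\beta_n\le2^{1-j}\},\qquad j\ge1,
\]
are consecutive finite intervals, some possibly empty. There is $c_0>0$ such that
\begin{equation}\label{mass}
\sum_{n\in A_j}\beta_n\ge c_0\quad\text{for infinitely many $j$}.
\end{equation}
Indeed, otherwise $|A_j|=o(2^j)$, hence $|A_1|+\dots+|A_j|=o(2^j)$, and so $n\beta_n\to0$. In particular, $\sum\beta_n=\infty$.

By Remark \ref{remarks}(ii), it suffices to exclude strong convergence. If $x^n\to x^*$, then expanding $\varphi_0^n=x^n+\mu\beta_n(u-x^n)$ gives, uniformly over unit vectors $z$,
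\begin{equation}\label{drift}
\|\varphi_0^n-z\|^2=\|x^n-z\|^2-2\mu\beta_n\ip{u-x^*}{z-x^*}+o(\beta_n).
\end{equation}

(i) Let $s=s(j)$ be the least positive integer with $M_s\ge3s\,2^j\exp(K_1s^6)$. Then $s(j)\to\infty$ and $s(j)=O(j^{1/7})$. Minimality and $M_s/M_{s-1}\le\Omega^{7s^6}$ give
\[
\mathcal L_{s(j)}\le2^j\exp(O(j^{6/7})).
\]
In every iteration $n\in A_j$, use the string of Proposition \ref{orbits} with $s=s(j)$. Since $2^j\le2/\beta_n$, the stated bound on $\beta_n\ell_n$ holds, with $K$ depending only on $\Omega$ and $K_1$.

Let $W$ be the composition of the operators along this string, and let $z_0$ be its base point. For $n\in A_j$, nonexpansivity gives
\[
\|Wz_0-z_0\|\le3\mathcal L_s/M_s^2\le2^{-j}/s\le\beta_n/s .
\]
Thus $\|x^{n+1}-z_0\|\le\|\varphi_0^n-z_0\|+\beta_n/s$, whatever the value of $\lambda_n$. Suppose that $x^n\to x^*$. By (\ref{positive}) and (\ref{drift}), for large $j$,
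\[
\|x^{n+1}-z_0\|^2\le\|x^n-z_0\|^2-\mu\zeta\beta_n\qquad(n\in A_j).
\]
By (\ref{mass}), the quantity $\|x^n-z_0\|^2$ drops by at least $\mu\zeta c_0$ across infinitely many of the intervals $A_j$. This is impossible, because $\{x^n\}$ is a Cauchy sequence and $\|z_0\|=1$.

(ii) Now let $s=s(j)$ be the least positive integer with $M_s^2\ge3s\,2^j$. As before, $s(j)\to\infty$ and
\[
\mathcal L_{s(j)}\le2^{j/2}\exp(O(j^{6/7})).
\]
On $A_j$, run through the string with $s=s(j)$ periodically, starting at its first letter and using one letter per iteration. For large $j$, both $|A_j|$ and the elements of $A_j$ are comparable to $2^{j/\alpha}$. Hence $\mathcal L_{s(j)}=o(|A_j|)$, and every index is used within $n^{\alpha/2+o(1)}$ iterations after the $n$th. Let $S_j$ be the sum of the $\beta_n$ over the complete periods in $A_j$. It is comparable to $2^{j/\alpha-j}$, so $\liminf S_j>0$.

Suppose that $x^n\to x^*$. If iteration $n\in A_j$ uses the $l$th letter, then
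\[
\|x^{n+1}-z_l\|\le\|\varphi_0^n-z_{l-1}\|+\beta_n/s .
\]
By (\ref{drift}),
\[
\|x^{n+1}-z_l\|^2\le\|x^n-z_{l-1}\|^2-2\mu\beta_n\ip{u-x^*}{z_{l-1}-x^*}+o(\beta_n).
\]
Sum over the complete periods in $A_j$. The step sizes on $A_j$ differ by a factor of at most $2$. So, by Proposition \ref{orbits}(iii), the iterations with $z_{l-1}\notin u+Z_s$ have total step size at most $2S_j/s$, and their inner products are uniformly bounded. For the other iterations we use (\ref{positive}). It follows that $\|x^n-z_0\|^2$ drops by at least $(2\mu\zeta-o(1))S_j$ across these periods. This again contradicts the Cauchy property.
\end{proof}

\section{Conclusion}

The sequential constraint method converges strongly for any order of the constraints, provided that the cycles are short enough in relation to the step sizes. For $\beta_n=n^{-\alpha}$, the critical exponent is $\alpha$ for the lengths of complete strings and $\alpha/2$ for the gaps of a control with one operator per iteration. Convergence holds at both critical exponents, and three operators suffice for failure at every larger exponent. For a fixed sequence of step sizes, we have not decided what happens within the subpolynomial factor that separates Theorems \ref{main} and \ref{sharp}.

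\end{document}
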